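# The Best Polynomial-Time Wasserstein Regret for Preference Transfer Is $K^{-1/d}/(\log\log K)^{1+o(1)}$ in Fixed Dimension $d\ge3$ under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an efficient algorithm can choose $K$ equally weighted items, from a given pool of points in $[0,1]^d$, to match a source distribution in the 1-Wasserstein distance. Sato's algorithm Pretender comes within $O(K^{-1/(d+2)})$ of the best choice. We show that rounding its continuous relaxation attains regret $O(K^{-1/d})$, and that Pretender's own regret can be $\Omega(K^{-1/d})$. For every fixed $d\ge2$, we then give an algorithm with regret $\varepsilon K^{-1/d}$ whose running time is $\exp\exp(\tilde O(1/\varepsilon))$ times a polynomial. For every fixed $d\ge3$, this double exponential is necessary under the Exponential Time Hypothesis (ETH), up to logarithmic factors in the top exponent. Under the same conditions, the best polynomial-time regret is $K^{-1/d}/(\log\log K)^{1+o(1)}$.

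## 1 Introduction

A user who joins a new recommender service has no history there. Sato [18] proposed that the user create one by rating $K$ items whose empirical distribution resembles the user's history on another service. If the two distributions are close in the Wasserstein distance, every Lipschitz loss has nearly the same average on both. Sato's algorithm, Pretender, solves a linear program and rounds the solution at random. Its *regret*, the excess distance over the best $K$ items, is $O(K^{-1/(d+2)})$.

How far can this be improved? The natural guess is $K^{-1/d}$, the rate at which $K$ points can approximate a distribution. But regret is measured against the best $K$ items, and exhaustive search has regret zero. Any true barrier must therefore be computational.

We locate this barrier. The guess can be beaten, but only by a factor of about $\log\log K$. Our results are the following.

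- **Rounding.** For fixed $d\ge2$, rounding gives regret $O(K^{-1/d})$, and Pretender can have regret $\Omega(K^{-1/d})$ (Proposition 3.2).
- **Upper bound.** For fixed $d\ge2$, a deterministic polynomial-time algorithm has regret
$$O\!\left(K^{-1/d}\,\frac{(\log\log\log K)^2}{\log\log K}\right)\qquad\text{(Corollary 3.5).}$$
- **Lower bound.** For fixed $d\ge3$, under ETH, no polynomial-time algorithm has regret
$$O\!\left(\frac{K^{-1/d}}{\log\log K\,(\log\log\log K)^8}\right).$$
Assuming only $\mathrm P\ne\mathrm{NP}$, at most a factor $(\log K)^{1+o(1)}$ can be gained over $K^{-1/d}$ (Theorem 4.4).

## 2 Problem Setting

We work with the geometric problem analyzed in [18, Section 3.4], in which items are arbitrary points of the unit cube. Section 5.2 discusses labels.

> **Problem (Wasserstein Preference Transfer).**
> **Input:** A list of source points and a list of candidate points in $[0,1]^d$, with rational coordinates and repetitions allowed. An integer $K$, at most the number of candidates.
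> **Output:** A set $D$ of $K$ entries of the candidate list.
> **Regret:** $W_1(\mu_D,\mu_S)-\min_{|D'|=K}W_1(\mu_{D'},\mu_S)$, where $\mu_D$ and $\mu_S$ are the uniform distributions on $D$ and on the source list, and distances are Euclidean.

The input length is $N$. The dimension is fixed, and $c$, $C$ and all implied constants depend only on $d$. Algorithms other than Pretender are deterministic. ETH [11] implies that 3-SAT on $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

There are two difficulties.

- **The optimum can be large.** It can be of constant order, so even a very good approximation ratio does not give regret $K^{-1/d}$.
- **Distant choices interact.** Exchanging one item can shift mass along a long chain of other items. Our algorithm must limit this effect, and our lower bound exploits it.

## 3 Patcher

Our algorithm, Patcher, keeps the long-range part of the relaxed solution and solves the rest exactly, block by block. Throughout this section, $d\ge2$.

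### 3.1 Rounding the Relaxation

Let $1/\varepsilon$ be a power of two. Multiply lengths by $\Lambda=\lceil K^{1/d}\rceil$ and masses by $K$, so that each selected item has mass one. An excess cost of $\varepsilon K$ now means regret at most $\varepsilon K^{-1/d}$.

Round all points down to the grid $\varepsilon\mathbb Z^d$, and measure transport with the rational metric $\rho(x,y)=\varepsilon\lceil|x-y|/\varepsilon\rceil$. This changes the cost of every solution by $O(\varepsilon K)$.

Let $\mu$ be the source measure and $u(y)$ the number of candidates at $y$. For a signed measure $\xi$ of total mass zero, let $\|\xi\|$ be the cost of transporting $\xi^+$ to $\xi^-$. This is a norm. The problem becomes
$$\mathrm{opt}=\min\Big\{\|z-\mu\| : z\text{ integral},\ 0\le z\le u,\ \textstyle\sum_y z(y)=K\Big\}.$$
Its relaxation is
$$\mathrm{lp}=\min\Big\{\sum_{x,y}\rho(x,y)\pi(x,y):\ \pi\ge0,\ \sum_y\pi(x,y)=\mu(x),\ \sum_x\pi(x,y)\le u(y)\Big\}.\tag{1}$$

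Consider a half-open cube $B$ whose lowest corner $o_B$ is a grid point and whose side is $\varepsilon$ times a power of two. Let $\mathcal Q(B)$ consist of its dyadic subcubes $Q$ of side $s(Q)\ge\varepsilon$, including $B$. For any signed measure $\xi$ on the grid points of $B$, define the seminorm $\|\xi\|_B=\|\xi-\xi(B)\delta_{o_B}\|$.

**Lemma 3.1.** *Let $0\le w\le u$ be a measure on $B$. In polynomial time one can find an integral $z$ with $0\le z\le u$, $z(B)\in\{\lfloor w(B)\rfloor,\lceil w(B)\rceil\}$, and*
$$\|z-w\|_B\le C\sum_{Q\in\mathcal Q(B)}s(Q)\operatorname{dist}(w(Q),\mathbb Z).$$

*Proof.* Order the grid points so that each dyadic cube is consecutive, and lay intervals of lengths $w(y)$ end to end. Let $z(y)$ count the points of $\mathbb Z+U$ in the interval of $y$, where $U$ is uniform in $[0,1)$. Each $z(Q)$ is the floor or ceiling of $w(Q)$ and has mean $w(Q)$. Hence $\mathbb E|z(Q)-w(Q)|\le2\operatorname{dist}(w(Q),\mathbb Z)$.

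Moving mass from the corner of each cube to the corner of its parent gives $\|\xi\|_B\le C\sum_Qs(Q)|\xi(Q)|$. The bound therefore holds in expectation. There are only polynomially many outcomes, and we take the best. ∎

Summing two geometric series gives an estimate that we use repeatedly:
$$\sum_{s\in2^{\mathbb Z}}s\min(M,Vs^{-d})\le CM^{1-1/d}V^{1/d}.\tag{2}$$

**Proposition 3.2.** *We have $\mathrm{opt}\le\mathrm{lp}+CK$, and regret $O(K^{-1/d})$ is attainable in polynomial time. On some instances, Pretender has regret $\Omega(K^{-1/d})$ with probability at least $1-e^{-K/8}$.*

*Proof.* Apply Lemma 3.1 to the candidate marginal of an optimum of (1), in one cube of side at most $2\Lambda$. Then use (2) with $M=K$ and $V=(2\Lambda)^d$.

For the second claim, work in the unit cube. Place $K$ centers $o$ at mutual distances at least $100r$, where $r=\Theta(K^{-1/d})$. The source points are $o\pm re_1$ and $o\pm re_2$. The candidates are these points and the centers. Selecting all centers costs $r$.

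A selected center receives its mass from distance at least $r$. Any other selected point receives it from average distance at least $(2\sqrt2+2)r/4>1.2r$. The relaxation has value zero and puts no weight on the centers, so Pretender selects centers only when it tops up its random sample to size $K$. By Chernoff's bound, that sample has at least $K/2$ points with probability at least $1-e^{-K/8}$. The regret is then at least $0.1r$. ∎

### 3.2 Optimization

Assume that $\varepsilon$ is sufficiently small, and let $C_0$ be a large constant. Set
$$T=\lceil\varepsilon^{-d/(d-1)}\rceil,\qquad J=\lceil C_0\varepsilon^{-1}\log(1/\varepsilon)\rceil,\qquad R=b^{J+1},\qquad L=bR,$$
where $b$ is the least power of two that is at least $400\sqrt d\,T$.

If $\Lambda\le L$, Patcher solves the whole instance exactly. Otherwise it computes an optimum $\pi^*$ of (1), with candidate marginal $w^*$. It runs the following steps for each shift in $\{0,\dots,L-1\}^d$ and returns the best result.

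1. (**Partition**) Cover $[0,\Lambda]^d$ by a rectangular array of $O(KL^{-d})$ *blocks*, taken from the shifted grid of side $L$.
2. (**Freezing**) Whenever $x$ and $y$ lie in different blocks, move mass $\pi^*(x,y)$ from $x$ to $y$. Let $\mu_B$ be the resulting source measure in block $B$. Its mass is $w^*(B)$.
3. (**Quotas**) List the blocks so that consecutive ones are adjacent, and round down the partial sums of $w^*(B)$. Their differences are quotas $K_B\in\{\lfloor w^*(B)\rfloor,\lceil w^*(B)\rceil\}$ that sum to $K$.
4. (**Exact Selection**) In each block, minimize $\|z_B-\mu_B\|_B$ over integral $0\le z_B\le u$ of mass $K_B$.

**Exact Selection.** We must minimize $\|z-\xi\|$ for a fixed signed measure $\xi$ on $p=O((L/\varepsilon)^d)$ points. Some optimal transport plan is supported on a forest. Thus $\|z-\xi\|$ is the minimum, over rooted spanning trees, of
$$\sum_{v\ne\text{root}}\rho(v,\operatorname{parent}(v))\,\big|(z-\xi)(\text{subtree of }v)\big|.$$
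For each tree, dynamic programming on the number of selected items in each subtree minimizes this sum. The total time is $p^{O(p)}N^{O(1)}$.

### 3.3 Guarantee

The key fact is that few points can take part in a cheap long-range exchange. Let $F\subset[0,\Lambda]^d$ be finite. A closed ball with center $x$ and radius $r$ is *nearly empty* if $\operatorname{dist}(x,F)\ge r-3T$. A point $a\in F$ *escapes* if some connected union of at most $T$ nearly empty balls contains both $a$ and a point at distance at least $R$ from $a$.

**Lemma 3.3.** *If $\Lambda\ge R$, the escaping points can be covered by cubes of side $b$ with total volume $O(\varepsilon^dK)$.*

*Proof Sketch.* At a typical scale, the chain uses $O(T/J)$ balls, so it clears a fraction $\Omega((J/T)^{d-1})$ of the nearby volume. These losses compound over $J$ scales. Appendix A has the details.

**Theorem 3.4.** *For fixed $d\ge2$ and every $\varepsilon\in(0,1/2]$, regret $\varepsilon K^{-1/d}$ is attainable in time*
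$$\exp\exp\big(O(\varepsilon^{-1}\log^2(1/\varepsilon))\big)\cdot N^{O(1)}.$$

*Proof Sketch.* Decompose the difference between the integral and relaxed optima into paths, and discard those that leave a block. Apart from a small mass, the endpoints of the discarded paths escape. The fractional values they leave are therefore cheap to round. See Appendix B.

**Corollary 3.5.** *For fixed $d\ge2$, regret $O(K^{-1/d}(\log\log\log K)^2/\log\log K)$ is attainable in polynomial time.*

*Proof.* Take $\varepsilon=C(\log\log\log K)^2/\log\log K$ with $C$ large. The double exponential is then at most $K\le N$. ∎

## 4 Lower Bound

Now fix $d\ge3$. We use two published results.

- **Gap 3-SAT** [9, Proposition 2.1.2]. There is a polynomial-time reduction from 3-SAT to formulas with three distinct variables per clause and five occurrences per variable. It preserves satisfiability. If the input is unsatisfiable, every assignment violates a constant fraction of the output clauses.
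- **Expanders** [6, Lemma 2.1]. On any number of vertices, one can construct in polynomial time a graph of bounded degree whose edge expansion is at least a positive constant.

Encode true as $+1$ and false as $-1$. Replace a clause with literals $l_1,l_2,l_3$ by
$$l_1+l_2+l_3+s+s'=1,\tag{3}$$
where $s,s'$ are new sign variables. This equation is solvable in $s,s'$ exactly when the clause holds. We obtain $n$ sign variables, each in at most five equations. Either the system is satisfiable, or every assignment violates $\Omega(n)$ equations, each by at least one. By taking disjoint copies, we may assume that $n$ is large and at least the number of variables of the original formula.

We will represent each variable by many items spread through space, and force those items to agree.

### 4.1 A Tree with Empty Corridors

Put $a=\lceil\log_2n\rceil+1$ and $H=(4d+1)a$. Starting from $h_0=0$, set
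$$h_{i+1}=\min\{4da,\ h_i+1+\lfloor h_i/(4d)\rfloor\}$$
until $h_{k-1}=4da$ is reached, and then set $h_k=H$. We have
$$k=\Theta(\log H),\qquad h_{i+1}-h_i\le1+h_i/(4d)\quad(0\le i<k).\tag{4}$$

**Boxes.** Index the coordinate vectors $e_j$ modulo $d$. A box of *height* 0 is a unit cube, called a *leaf*. A box of height $j$ consists of two boxes of height $j-1$, adjacent in direction $e_j$. Its sides lie in $[D_j/2,2D_j]$, where $D_j=2^{j/d}$. We work in one box of height $H$. A box of height $h_i$ is said to have *level* $i$.

**Spines.** The *spine* of a box of height $j\ge1$ is the segment joining the centers of its two children. Let $q_j$ be the least odd integer that is at least $(C_1kj)^{1/(d-1)}$, where $C_1$ is a large constant. Divide each half of the spine into $q_j$ *hops* of length
$$r_j=2^{\lceil j/d\rceil}/(4q_j).$$
Then $r_j\le D_j/8$ and $1/4\le r_{j+1}/r_j\le2$.

**Pruning.** First delete every leaf that lies entirely within distance $17\sqrt d\,r_j$ of the spine of its height-$j$ ancestor, for some $j$. By volume, the deleted fraction is at most $C\sum_{j\le H}q_j^{1-d}$. This is at most $1/4$ if $C_1$ is large.

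Next, for $i=1,\dots,k-1$ in order, empty every level-$i$ box with fewer than $2^{h_i}/(4k)$ remaining leaves. This deletes at most $2^H/4$ further leaves. At least $2^{a-1}\ge n$ boxes of level $k-1$ are still nonempty. Assign $n$ of them to the variables of (3), and empty the others.

Call a box $g$ *live* if its number $|g|$ of remaining leaves is positive. From now on, "leaf" means live leaf. A live box of level $i<k$ satisfies
$$2^{h_i}/(4k)\le|g|\le2^{h_i}.\tag{5}$$

The paths along spines from the leaf centers to the center of the whole box form a rooted tree whose edges are hops. The *height* of a node is the least height of a spine containing it.

### 4.2 Forcing Agreement

Give each leaf $\ell$ a sign $\sigma_\ell$, and let $m(g)$ be the mean sign in a live box $g$. We impose the following equations.

- **Level $i\le k-2$.** In each live box of level $i+1$, place an expander on its live level-$i$ boxes. For each edge $gg'$ with $g\neq g'$, impose $m(g)-m(g')=0$.
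- **Level $k-1$.** Impose (3), with each variable replaced by the mean of its box.

Include the negative of every equation as well. Each box then appears in at most $\Delta=O(1)$ equations. Multiply the level-$i$ equations by $\kappa2^{h_i}$, where $\kappa=1/(4\Delta k^2)$, and write equation $e$ as
$$\sum_\ell\alpha_{e\ell}\sigma_\ell=\tau_e.$$
By (5), $\sum_e|\alpha_{e\ell}|\le1$. Because negatives are included, $\sum_e\tau_e=0$ and
$$\omega_\ell:=\sum_{e:\alpha_{e\ell}>0}|\alpha_{e\ell}|=\sum_{e:\alpha_{e\ell}<0}|\alpha_{e\ell}|\le\tfrac12.\tag{6}$$
Define the residual $\operatorname{Res}(\sigma)=\sum_e|\sum_\ell\alpha_{e\ell}\sigma_\ell-\tau_e|$.

**Lemma 4.1.** *If (3) is satisfiable, some $\sigma$ has residual zero. Otherwise, every $\sigma$ has $\operatorname{Res}(\sigma)\ge c\,2^H/k^3$.*

*Proof Sketch.* Expansion controls the change of the mean from one level to the next, and these changes add up. A small residual thus forces the means of most variable boxes to be close to $\pm1$. See Appendix C.

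### 4.3 Routing the Equations

The leaves occurring in a level-$i$ equation lie in one box of level $i+1$. The *bus* of the equation is the subtree joining those leaves to the center of that box, which is the root of the bus.

Consider a node of height $j$, on the spine of the height-$j$ box $g$. A level-$i$ bus through this node has a leaf in $g$, and $h_{i+1}\ge j$. If $h_i\ge j$, its equation involves the level-$i$ box containing $g$, which leaves at most $\Delta$ possibilities. For the one $i$ with $h_i<j\le h_{i+1}$, there are at most $\Delta2^{h_{i+1}-h_i}$ possibilities. By (4), the number of buses through the node is at most
$$n_j=\lceil3\Delta k\,2^{j/(4d)}\rceil.$$

We assign a direction $u_v$ to each node $v$. The center of a height-$j$ box gets $e_{j-1}$. Along each half of its spine, directions alternate between $e_{j-1}$ and $e_{j-2}$. This is consistent because $q_j$ is odd. Since $d\ge3$, every hop and the directions at its two ends are mutually orthogonal.

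The *slots* of a node $v$ of height $j$ are the points
$$v+(\theta r_ji/n_j)\,u_v,\qquad i=1,\dots,n_j,\qquad\theta=10^{-4}.$$

**Lemma 4.2.** *There is $\gamma=ck^{-3}\le1$ with the following property. Let $P$ be one slot, two consecutive slots of a node, or one slot from each of two adjacent nodes. Then an explicit rational point $x_P$ is equidistant from the slots in $P$, and is at least $\gamma$ farther from every other slot.*

*Proof Sketch.* For adjacent nodes, use the center of a sphere tangent to their two lines of slots. Pruning keeps all other nodes away. See Appendix D.

### 4.4 The Hard Instance

**Candidates.** Place *twins* $\ell^+$ and $\ell^-$ in the first two slots of the center of each leaf $\ell$. At that leaf, bus $e$ uses the twin whose sign is that of $\alpha_{e\ell}$.

For a node $v$ of bus $e$, let $M_{ev}$ count the leaves of the bus at or below $v$. Let $A_{ev}\le M_{ev}/2$ be the sum of their $|\alpha_{e\ell}|$. Write $A_e$ for its value at the root, and note that $|\tau_e|\le A_e$. At each non-leaf node $v$, give the bus a slot of its own, holding $M_{ev}$ candidates called *relays*. Let $M_e$ be the total number of relays of bus $e$.

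**Sources.** A source *designated for* $P$ is a point mass at $x_P$. We use three kinds.

| Source | Designated for | Mass |
|---|---|---|
| Pair source of $\ell$ | the two twins of $\ell$ | $1-\omega_\ell$ |
| Link above a non-root node $v$ of bus $e$ | the bus's slots at $v$ and its parent | $A_{ev}$ |
| Filler at a non-leaf node $v$ of bus $e$ | the bus's slot at $v$ | $M_{ev}-A_{ev}$, or $M_{ev}-(A_e-\tau_e)/2$ at the root |

The links and fillers of bus $e$ have total mass $M_e+(A_e+\tau_e)/2$. By (6), the total source mass is the integer
$$K_0=\#\text{leaves}+\#\text{relays}.$$

Finally, for an integer $\lambda\ge1$, arrange $\lambda^d$ copies in a cubic array with spacing $C2^{H/d}$, large enough that the margin $\gamma$ persists. Set $K=\lambda^dK_0$. As before, a selected candidate receives mass one. Let $Z$ be the sum, over all sources, of the mass times the Euclidean distance to a designated slot.

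**Lemma 4.3.** *If (3) is satisfiable, some selection costs $Z$. Otherwise, every selection costs at least $Z+c\lambda^d2^H/k^6$. This remains true after adding extra candidates that are at least $\gamma$ farther from every source than its designated slots.*

*Proof Sketch.* A cheap selection takes nearly all relays and one twin from nearly every leaf. Conservation of mass in each bus then enforces its equation. See Appendix E.

**Theorem 4.4.** *Fix $d\ge3$.*

1. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has regret $O\big(K^{-1/d}/(\log K\,(\log\log K)^8)\big)$.*
2. *Under ETH, no polynomial-time algorithm has regret $O\big(K^{-1/d}/(\log\log K\,(\log\log\log K)^8)\big)$.*
3. *Under ETH, no algorithm attains regret $\varepsilon K^{-1/d}$ for every given $\varepsilon\in(0,1/2]$ in time $\exp\exp\big(O(\varepsilon^{-1}/\log^8(1/\varepsilon))\big)\cdot N^{O(1)}$.*

*Proof.* Each leaf belongs to at most $\Delta k$ buses and contributes at most $\sum_jq_j$ relays to each. Hence
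$$n\le K_0\le C\,2^H(kH)^{d/(d-1)}=n^{O(1)}.$$
Divide lengths by $C\lambda2^{H/d}$, so that the instance fits in the unit cube with diameter at most $1/2$. Divide masses by $K$. The gap in Lemma 4.3 becomes a gap in $W_1$ of at least
$$\frac{c\,2^{H(1-1/d)}}{\lambda K_0k^6}=K^{-1/d}\,\frac{c\,(2^H/K_0)^{1-1/d}}{k^6}\ge\frac{c'K^{-1/d}}{H\log^7H}.\tag{7}$$

There are $O(K)$ sources. Round their probabilities to multiples of $K^{-3}$, preserving the total. The source is now uniform on a list of $K^3$ points. All costs have changed by $O(K^{-2})$, which is negligible compared with (7).

An algorithm whose regret is below a third of the gap decides satisfiability: evaluate its output to sufficient precision and compare with the rescaled $Z$. If the original formula has $\nu$ variables, then $H=\Theta(\log\nu)$.

For part 1, take $\lambda=1$, so that $H=\Theta(\log K)$.

For part 2, take $\lambda=2^{\lceil\sqrt\nu\rceil}$. Then $H=\Theta(\log\log K)$, and the decision procedure takes time $2^{O(\sqrt\nu)}$.

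For part 3, take $\lambda=1$ and $\varepsilon=c'/(4H\log^7H)$. The time would be $\exp\exp(O(H/\log H))\,\nu^{O(1)}=\exp(\nu^{o(1)})$. ∎

## 5 Discussions

### 5.1 Why the Bounds Meet

The two proofs reflect the same trade-off. Up to logarithms, connecting a constant fraction of space across $J$ length scales takes $J^{d/(d-1)}$ hops. Each hop uses up selected items, so only a fraction $J^{-d/(d-1)}$ of the mass can interact over that range. By (2), rounding this mass costs a fraction $1/J$ of the full rounding error. Relative accuracy $\varepsilon$ therefore calls for subproblems that span about $1/\varepsilon$ scales. These have exponential size and take doubly exponential time.

### 5.2 Labels

In the application, each item has a feature vector and can be given label 0 or 1. Theorem 4.4 holds with $d$ features plus this label. Give every source label 1. The label-0 candidates are then extra candidates in the sense of Lemma 4.3.

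Theorem 3.4, like the analysis in [18], counts the label as a coordinate. Our bounds thus match for the problem of Section 2. We do not claim the $\log\log K$ gain with a label coordinate left out of the dimension count.

### 5.3 Limitations

The lower bound needs three orthogonal directions, and the case $d=2$ remains open. For $d\ge3$, our polynomial-time bounds differ by a factor $(\log\log\log K)^{10}$. Patcher is far too slow for practical use. The rounding in Lemma 3.1 is the practical way to obtain the exponent $1/d$.

## 6 Related Work

### 6.1 Equal-Weight Selection

The problem and its relaxation come from Sato [18], whose $O(K^{-1/(d+2)})$ is the best earlier regret bound we know. The rate $K^{-1/d}$ is classical for empirical measures and uniform quantization [7, 3]. Lemma 3.1 is systematic sampling [15] in a spatial order [20], with the usual dyadic transport bound, and we claim no novelty for that technique. Wasserstein selection has also been approached by integer programming [16] and submodular maximization [1].

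### 6.2 Geometric Approximation Schemes

Our problem is a capacitated $K$-median problem in which every capacity is filled. Cohen-Addad [4] gave a $(1+\varepsilon)$-approximation for uniform capacities, in polynomial time in the plane and quasi-polynomial time in doubling metrics. See [2] for recent work that allows extra centers. Such multiplicative guarantees would need accuracy polynomially small in $K$ to give regret $K^{-1/d}$. For uncapacitated clustering in fixed dimension, singly exponential dependence on a power of $1/\varepsilon$ suffices for a multiplicative guarantee [5]. Our shifted partition follows Hochbaum and Maass [10].

### 6.3 Porosity and Reductions

Lemma 3.3 is a discrete form of the mean porosity estimate of Koskela and Rohde [14]. See also Jones and Makarov [12], and Shmerkin [19] for a probabilistic approach. The exponent $d-1$ in that theory also guides our choice of $q_j$. Enforcing agreement by expanders is due to Papadimitriou and Yannakakis [17]. Skew lines are a classical source of dense Delaunay graphs (see [8]), and our tree is a pruned version of the H-tree of circuit layout. We use flow decomposition and complementary slackness in their textbook forms [13].

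## 7 Conclusion

For Wasserstein preference transfer in fixed dimension, we established the following.

- For $d\ge2$, the regret exponent improves from $1/(d+2)$ to $1/d$ (Section 3.1).
- For $d\ge2$, polynomial time gains a further factor $(\log\log K)^{1-o(1)}$ (Section 3.3).
- For $d\ge3$, under ETH, it cannot gain more than $(\log\log K)^{1+o(1)}$ (Section 4).

## A Proof of Lemma 3.3

Use nested grids of sides $s_j=b^{j+1}$ for $0\le j\le J$. Let $Q_j(a)$ be the cube of side $s_j$ containing $a$. A child of a cube is *central* if it lies in the concentric cube of half the side. Exactly a fraction $p=2^{-d}$ of the children are central.

Put $t=2T/(pJ)$. For small $\varepsilon$, we have $1\le t\le T$. Call a cube *porous* if at least a fraction $\eta=ct^{1-d}$ of its children miss $F$, where $c$ is a small constant.

**Most scales use few balls.** Fix an escaping point $a$ and its chain of balls. For $1\le j\le J$, let
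$$S_j=\{y:s_j/16\le|y-a|\le s_j/8\}.$$
Let $t_j$ count the chain balls of radius less than $s_j/100$ that meet $S_j$. These balls lie in the shell $s_j/25<|y-a|<s_j/4$, and these shells are disjoint. Hence $\sum_jt_j\le T$, and $t_j\le t$ for all but at most $pJ/2$ indices.

**Such scales are porous.** Suppose that $t_j\le t$ and that $Q_{j-1}(a)$ is central. Then $Q_j(a)$ contains the open ball of radius $s_j/4$ around $a$. Our choice of $b$ gives
$$3T+\sqrt d\,s_j/b\le s_j/(200T).$$
Thus, if we reduce the radius of a nearly empty ball by $s_j/(200T)$, every child meeting the resulting open ball misses $F$.

Suppose first that a chain ball of radius at least $s_j/100$ meets $S_j$. It contains a ball of radius exactly $s_j/100$ that meets $S_j$. This smaller ball is also nearly empty, and it lies in $Q_j(a)$. Its reduced radius is at least $s_j/200$, so $Q_j(a)$ is porous.

Otherwise, by connectedness, the images of the $t_j$ small balls under $y\mapsto|y-a|$ cover $[s_j/16,s_j/8]$. The Vitali covering lemma gives disjoint images of total length at least $s_j/48$. The corresponding balls are disjoint and lie in $Q_j(a)$. Their reduced radii sum to at least $s_j/96-s_j/200\ge s_j/200$. There are at most $t$ of them, so by convexity their total volume is $\Omega(t^{1-d}s_j^d)$. Again $Q_j(a)$ is porous.

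**Counting.** It follows that an escaping point has fewer than $3pJ/4$ central steps, or at least $pJ/4$ porous ancestors. Descend from a cube of side $R$ to one of side $b$ by choosing children uniformly at random. By Hoeffding's inequality, the first event has probability at most $e^{-p^2J/8}$.

During the descent, the quantity
$$\mathbf 1[\text{the current cube meets }F]\cdot(1-\eta)^{-\#\{\text{porous strict ancestors}\}}$$
is a supermartingale. So the probability of meeting $F$ with at least $pJ/4$ porous ancestors is at most $e^{-\eta pJ/4}$.

We have $\eta J=\Omega(J^d/T^{d-1})=\Omega(C_0^d\log^d(1/\varepsilon))$. For large $C_0$, both probabilities are therefore at most $\varepsilon^d$. The cubes of side $R$ that meet $[0,\Lambda]^d$ have total volume $O(K)$, and the lemma follows. ∎

## B Proof of Theorem 3.4

The running time follows from $\log L=O(\varepsilon^{-1}\log^2(1/\varepsilon))$. We may assume $\Lambda>L$. It suffices to show that some shift gives cost $\mathrm{opt}+O(\varepsilon K)$, and then to decrease $\varepsilon$ by a constant factor.

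**Paths.** Let $z^o$ be an optimal integral solution, with optimal plan $\pi^o$. Regard $\pi^o-\pi^*$ as a flow on the bipartite graph of source and candidate positions. Decompose it, without cancellation, into weighted cycles and paths $y_0,x_1,y_1,\dots,x_l,y_l$.

A path redirects mass of $x_i$ from $y_{i-1}$ to $y_i$. It satisfies $\pi^*(x_i,y_{i-1})>0$, $w^*(y_0)>z^o(y_0)$ and $w^*(y_l)<z^o(y_l)$. The sum over paths of weight times $l$ is at most $K$.

Duality for (1) gives numbers $\varphi_x$ and $\psi_y\ge0$ such that
$$\operatorname{slack}(x,y):=\rho(x,y)+\psi_y-\varphi_x\ge0.$$
The slack vanishes on the support of $\pi^*$, and $\psi_y=0$ whenever $w^*(y)<u(y)$. In particular, $\psi_{y_l}=0$. The cost per unit weight of a path is therefore
$$\sum_i\big(\rho(x_i,y_i)-\rho(x_i,y_{i-1})\big)=\psi_{y_0}+\sum_i\operatorname{slack}(x_i,y_i)\ge0.\tag{8}$$
The same telescoping shows that cycles have nonnegative cost. The total weighted cost is $\mathrm{opt}-\mathrm{lp}\le CK$, by Proposition 3.2.

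**Three kinds of paths.** Call a path *costly* if $l>T$ or if (8) exceeds $T$. Costly paths have total weight $O(K/T)$. Call any other path *long* if its vertex set has Euclidean diameter at least $2R$, and *short* otherwise.

Let $F$ be the set of candidate positions $y$ with $\psi_y\le T$. By (8), both endpoints of a long path lie in $F$. The ball with center $x_i$ and radius $\varphi_{x_i}+T$ contains $y_{i-1}$ and $y_i$. It is nearly empty, since $|x_i-y|\ge\varphi_{x_i}-T-\varepsilon$ for all $y\in F$. Hence both endpoints of every long path escape.

A random shift splits a short path between blocks with probability $O(R/L)=O(1/T)$. Fix a shift for which the split short paths have total weight $O(K/T)$.

**Discarding.** Add to $\pi^*$ only the paths that lie within a single block. Call the result $\pi'$, and its candidate marginal $w'$. Since there is no cancellation, $\pi'$ lies entrywise between $\pi^*$ and $\pi^o$, and $w'$ lies between $w^*$ and $z^o$. Thus $\pi'$ is feasible for (1). Its cost is at most $\mathrm{opt}$, because everything we omitted has nonnegative cost.

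The plans $\pi'$ and $\pi^*$ agree on pairs in different blocks. Let $\Gamma$ be the cost of those pairs, and let $w'_B$ be the restriction of $w'$ to $B$. Then $w'_B-\mu_B$ is the difference of the two marginals of $\pi'$ restricted to $B\times B$. Hence $w'(B)=w^*(B)$, and
$$\Gamma+\sum_B\|w'_B-\mu_B\|_B\le\mathrm{opt}.\tag{9}$$

**Rounding.** The measures $w'$ and $z^o$ differ only at endpoints of omitted paths. So $|w'-z^o|\le\nu_1+\nu_2$, where $\nu_1$ has mass $O(K/T)$, and $\nu_2$ has mass at most $2K$ and is supported on escaping points. Since $z^o$ is integral,
$$\operatorname{dist}(w'(Q),\mathbb Z)\le\min(1,\nu_1(Q))+\min(1,\nu_2(Q)).$$
Multiply by $s(Q)$ and sum over the dyadic cubes of all blocks. There are $O(Ks^{-d})$ such cubes of side $s$.

- By (2), $\nu_1$ contributes $O(KT^{-(1-1/d)})=O(\varepsilon K)$.
- For $s\le b$, Lemma 3.3 shows that only $O(\varepsilon^dKs^{-d})$ cubes meet the support of $\nu_2$. By (2), these contribute $O(\varepsilon K)$.
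- For $s>b$, the total contribution of $\nu_2$ is $O(Kb^{1-d})=O(\varepsilon K)$.

Apply Lemma 3.1 to each $w'_B$. Then add or remove at most one item to reach the quota $K_B\le u(B)$, at cost $O(L)$ per block. Since $KL^{1-d}\le\varepsilon K$, we obtain feasible choices $z'_B$ for Step 4 with
$$\sum_B\|z'_B-w'_B\|_B=O(\varepsilon K).\tag{10}$$

**Assembly.** The output $z=\sum_Bz_B$ satisfies
$$\|z-\mu\|\le\Gamma+\sum_B\|z_B-\mu_B\|_B+\Big\|\sum_B(K_B-w^*(B))\delta_{o_B}\Big\|.$$
By the optimality of $z_B$, (9) and (10), the first two terms total at most $\mathrm{opt}+O(\varepsilon K)$. The partial sums of $K_B-w^*(B)$ have absolute value below one. Transport along the list of blocks therefore bounds the last term by $O(KL^{1-d})=O(\varepsilon K)$. ∎

## C Proof of Lemma 4.1

If (3) is satisfiable, give each leaf the sign of its variable. The residual is zero.

Suppose it is unsatisfiable, and fix $\sigma$. Let $G$ be a live box of level $i+1\le k-1$. Let $g$ range over its live level-$i$ boxes, and let $m_0$ be a median of the values $m(g)$. Integrating the edge expansion inequality over the level sets of $m$ gives
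$$\sum_g|m(g)-m_0|\le C\sum_{\text{edges }gg'}|m(g)-m(g')|.$$
Since $m(G)$ is the average of the $m(g)$ with weights $|g|\le2^{h_i}$,
$$\sum_g|g|\,|m(g)-m(G)|\le2\sum_g|g|\,|m(g)-m_0|\le C2^{h_i}\sum_{\text{edges }gg'}|m(g)-m(g')|.$$
Sum over all such $G$ and all levels. The triangle inequality along the ancestors of each leaf gives
$$\sum_{\text{variable boxes }G}\ \sum_{\ell\in G}|\sigma_\ell-m(G)|\le C\operatorname{Res}(\sigma)/\kappa.$$
Each summand is at least $1-|m(G)|$. With $h=h_{k-1}$, (5) yields
$$\sum_{\text{variable boxes }G}(1-|m(G)|)\le\frac{Ck\operatorname{Res}(\sigma)}{\kappa2^h}.$$

Round each $m(G)$ to a nearest sign. Each variable occurs in at most five equations of (3), so the total violation of those equations is at most
$$\frac{\operatorname{Res}(\sigma)}{\kappa2^h}+5\sum_G(1-|m(G)|)\le\frac{Ck\operatorname{Res}(\sigma)}{\kappa2^h}.$$
This violation is $\Omega(n)$. Since $n2^h\ge2^H/4$ and $\kappa=\Theta(k^{-2})$, the lemma follows. ∎

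## D Proof of Lemma 4.2

**Separation of spines.** Let $g,g'$ be distinct live boxes of heights $j\ge j'\ge1$ that are not parent and child. We claim that their spines are at least $\max(r_j,r_{j'})$ apart.

A spine of height $i$ is at distance at least $D_i/8\ge r_i$ from the boundary of its box. This proves the claim if $g'\not\subset g$.

If $g'\subset g$, then $j'\le j-2$. The spine of $g$ lies in the hyperplane that bisects both children of $g$, so it misses the interior of $g'$. The distance between the spines is thus at least $D_{j'}/8\ge r_{j'}$. If it were less than $r_j$, then $g'$ would have diameter less than $16\sqrt d\,r_j$. All leaves of $g'$ would have been deleted, a contradiction.

**Clearance of a hop.** Let $vw$ be a hop on a spine of height $j$, with midpoint $y$, and write $r=r_j$. Let $v'$ be any other node, of height $j'$.

- If $v'$ is on the same spine, then $|v'-y|\ge3r/2$.
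- Otherwise, if $v'$ is on the spine of the parent or of a child, orthogonality gives $|v'-y|\ge\sqrt{(r/2)^2+(r/4)^2}>0.559r$.
- In all remaining cases, $|v'-y|\ge\max(r,r_{j'})$.

The slots of $v'$ are within $\theta r_{j'}$ of $v'$, and $r_{j'}\le16r$ in the first two cases. So every slot of $v'$ is at least $0.55r$ from $y$.

**Slots of adjacent nodes.** Let $P=\{v+\alpha u_v,\ w+\beta u_w\}$. The heights of $v$ and $w$ are $j$ or $j-1$, so $0<\alpha,\beta\le4\theta r$. Put
$$x_P=v+\alpha u_v+\beta u_w+\Big(\frac r2+\frac{\alpha^2-\beta^2}{2r}\Big)\frac{w-v}{r}.$$
By orthogonality, $x_P$ is equidistant from the two slots. It is within $9\theta r$ of $y$. Its distance to $P$ is therefore at most $0.502r$, and its distance to every slot of another node is at least $0.549r$.

For another slot $v+\alpha'u_v$ of $v$, the squared distance from $x_P$ is larger by exactly $(\alpha-\alpha')^2$. If $v$ has height $i$, the two distances sum to at most $4r_i$. They therefore differ by at least $\theta^2r_i/(4n_i^2)$. The same holds at $w$.

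**Slots of one node.** Let the node have height $j$, and take $x_P$ to be the slot itself or the midpoint of the two slots. Other slots of this node are farther by at least $\theta r_j/n_j$. The node is incident to a hop of length $r_j$, so the clearance bound puts all slots of other nodes at distance at least $0.04r_j$.

In every case the margin is $\Omega(\min_jr_j/n_j^2)$. Finally, since $d\ge3$,
$$\frac{r_j}{n_j^2}\ge\frac{c\,2^{j/(2d)}}{k^2\sqrt{kj}}\ge c'k^{-3}.\qquad∎$$

## E Proof of Lemma 4.3

All sums range over all $\lambda^d$ copies. Call transported mass *stray* if it goes to a candidate outside the designated slots of its source. By Lemma 4.2, a plan with stray mass $\beta$ costs at least $Z+\gamma\beta$. It costs exactly $Z$ if $\beta=0$.

**Satisfiable case.** Take $\sigma$ with residual zero. Select all relays and the twins $\ell^{\sigma_\ell}$. Each pair source goes to the selected twin, and each filler stays in its slot. The link above $v$ in bus $e$ sends
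$$\sum_{\ell\text{ at or below }v}\tfrac12(|\alpha_{e\ell}|+\alpha_{e\ell}\sigma_\ell)$$
down to $v$, and sends the rest up.

By (6), a selected twin receives $(1-\omega_\ell)+\omega_\ell=1$, and an unselected twin receives nothing. From the links, a non-root relay slot receives $A_{ev}$, and the root slot receives $(A_e-\tau_e)/2$. With its filler, each relay slot receives exactly $M_{ev}$. This is a valid plan with no stray mass.

**Unsatisfiable case.** Take any selection of $K$ candidates and any plan, with stray mass $\beta$. Let $N_0$ and $N_2$ count the leaves with no selected twin and with two selected twins. Let $N_*$ count the selected extra candidates.

A pair source has mass at least $1/2$, so $N_0\le2\beta$. The sources designated for the twins of a leaf have total mass $1+\omega_\ell\le3/2$, so $N_2/2+N_*\le\beta$. Since exactly $K$ candidates are selected, the number of unselected relays is $N_2+N_*-N_0\le2\beta$.

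Let $t_e$ be the mass that the links of bus $e$ send to their designated twins. The sources of this bus have total mass $M_e+(A_e+\tau_e)/2$. This mass consists of $t_e$, the stray mass they send, and the non-stray mass received by the relays of $e$. The last quantity is $M_e$, minus the number of unselected relays of $e$, minus the stray mass that the relays of $e$ receive. Summing over buses gives
$$\sum_e\Big|t_e-\frac{A_e+\tau_e}{2}\Big|\le4\beta.\tag{11}$$

If exactly one twin of $\ell$ is selected, let $\sigma_\ell$ be its sign. Otherwise let $\sigma_\ell=1$. At a leaf of the first type, the unselected twin receives nothing, and the sources designated for the selected twin have total mass exactly one. Any shortfall from its links is thus at most the stray mass it receives.

There are at most $4\beta$ other leaves, and each has links of total mass at most one. Therefore
$$\sum_e\Big|t_e-\frac{A_e+\sum_\ell\alpha_{e\ell}\sigma_\ell}{2}\Big|\le5\beta.\tag{12}$$

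By (11) and (12), $\operatorname{Res}(\sigma)\le18\beta$. Lemma 4.1, applied to each copy, gives $\beta\ge c\lambda^d2^H/k^3$. Multiplying by $\gamma=\Theta(k^{-3})$ completes the proof. ∎
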